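# A Covering Proof of the Mixed-Integer Rounding Inequality Used to Strengthen Benders Cuts

Claude

*Autonomous unpublished manuscript*

We study the scaled mixed-integer rounding inequality that Bodur and Luedtke (2014) use to strengthen Benders cuts. It applies to one linear inequality, with arbitrary real coefficients, in a nonnegative continuous variable and nonnegative integer variables. We give a proof that needs no case distinction, no partition of the variables, and no preliminary rounding lemma. The right-hand side of the cut is the signed length of a periodic set inside an interval. Each coefficient bounds how much of that set can be crossed in one step, and adding these bounds gives the cut. The proof covers every positive scaling parameter for which the scaled right-hand side is fractional, and the version for a pair of inequalities follows by substitution.

*Key words:* Mixed-integer rounding; valid inequalities; subadditivity; Benders decomposition

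## 1. Introduction

Mixed-integer rounding (MIR) is one of the main sources of cutting planes in integer programming. Bodur and Luedtke (2014) apply it to two-stage stochastic programs with integer first-stage variables, where ordinary Benders cuts can give a weak relaxation. Their method rests on their Theorem 1, a scaled MIR inequality for a single constraint, and on their Corollary 1, which extends it to a pair of constraints.

The usual proof of such an inequality has four steps:

1. Partitioning: Divide the integer variables into two classes according to the fractional parts of their coefficients.
2. Aggregation: Relax the constraint to one in a new integer variable and a new continuous variable.
3. Disjunction: Prove a cut for this two-variable set by considering two cases.
4. Substitution: Return to the original variables and identify the coefficients in each class.

In this paper, we replace these steps with one comparison of lengths. The idea is easiest to see when the data are positive. Consider a constraint $z+\sum_i d_iy_i\ge d_0$, where $d_0$ has fractional part $f_0>0$, and paint the first $f_0$ units of each interval $[k,k+1]$, $k\in\mathbb Z$. Then $[0,d_0]$ contains $f_0\lceil d_0\rceil$ units of paint. The constraint says that this interval can be covered by one rod of length $z$ and $y_i$ rods of length $d_i$ for each $i$. These rods must cover all of its paint. Bounding the paint under each rod gives exactly the MIR inequality. With oriented integrals in place of lengths, the same argument applies to data of either sign.

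The inequality is known, and our contribution is the proof. It uses only the fact that the indicator function of the painted set is periodic and lies between zero and one. It also explains the formula, since each term of the cut arises as an amount of paint or an immediate bound on one.

Section 2 discusses earlier proofs, and Section 3 sets up the notation. Section 4 contains the proof, the extension to pairs, and a comparison with the earlier arguments. Section 5 works through an example, and Section 6 concludes.

## 2. Literature review

The MIR inequality goes back to the mixed-integer cut of Gomory (1960) and was developed by Nemhauser and Wolsey (1988, 1990). We restrict attention to proofs of its validity, which fall into two main groups.

The first group relies on a disjunction. Wolsey (1998, Propositions 8.6 and 8.7) proves a basic inequality in two variables and reduces the general case to it. Bodur and Luedtke (2014) present their theorem as a consequence of this basic inequality and refer to an electronic companion for the details. The same disjunction underlies the interpretation of MIR inequalities as split cuts (Cook et al. 1990, Dash et al. 2010). Xu and Pokutta (2026) review the two-variable reduction and its interpretation as an intersection cut. For 0–1 programs, Koops et al. (2025) give machine-checkable derivations of MIR cuts.

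The second group relies on subadditive functions (Gomory and Johnson 1972, Nemhauser and Wolsey 1988). One writes down a piecewise-linear function, verifies that it is subadditive and nondecreasing, and applies it to the constraint. The verifications known to us proceed by cases on the fractional parts of the arguments. A recent example is Li et al. (2026, Proposition 3.2), who treat a more general lifting function by separating the cases with and without a carry. They recover MIR inequalities as a special case.

This second group is the closest to our work. Summing one bound for each unit of each variable is the standard subadditive argument, and viewing an integer solution as a path is familiar from the group problem of Gomory (1969). We claim neither idea. What we add is the use of a periodic set, which yields the bounds directly and removes the case analysis. We have not seen this argument in the literature, although something so elementary may have been noticed before.

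## 3. Problem formulation

Let $\mathcal I$ be a finite set with $I=|\mathcal I|$, and let $d_0$ and $d_i$, $i\in\mathcal I$, be real numbers of any sign. We consider the set

$$
H^1:=\Big\{(z,y)\in\mathbb R_+\times\mathbb Z_+^I:\ z\ge d_0-\sum_{i\in\mathcal I}d_iy_i\Big\}.
$$

In Benders decomposition, $y$ contains the first-stage decisions, $z$ represents the second-stage cost, and the defining inequality is a Benders cut. For a scaling parameter $\beta>0$, define

$$
f_0:=\beta d_0-\lfloor\beta d_0\rfloor,\qquad f_i:=\beta d_i-\lfloor\beta d_i\rfloor,\qquad
c_i:=\min\{f_0\lceil\beta d_i\rceil,\ f_i+f_0\lfloor\beta d_i\rfloor\},\quad i\in\mathcal I.
$$

All integrals below are oriented integrals of a step function. Thus $\int_p^q=-\int_q^p$, and $\int_p^q+\int_q^r=\int_p^r$ for any order of $p,q,r$. In particular, the integral of a nonnegative function is nondecreasing in its upper limit.

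## 4. Proof methodology

### 4.1. Mixed-integer rounding by covering

**THEOREM 1 (Theorem 1 of Bodur and Luedtke 2014).** *If $\beta>0$ and $f_0>0$, then every $(z,y)\in H^1$ satisfies*

$$
z\ \ge\ \frac{f_0\lceil\beta d_0\rceil}{\beta}-\sum_{i\in\mathcal I}\frac{c_i}{\beta}\,y_i. \tag{1}
$$

*Proof.* Let $\chi$ be the indicator function of $\bigcup_{k\in\mathbb Z}[k,k+f_0]$. By periodicity, $\int_x^{x+k}\chi=f_0k$ for all $x\in\mathbb R$ and $k\in\mathbb Z$. Because $0\le\chi\le1$, a step of size $\beta d_i$ from any point $x$ satisfies both

$$
\int_x^{x+\beta d_i}\chi\ \le\ \int_x^{x+\lceil\beta d_i\rceil}\chi\ =\ f_0\lceil\beta d_i\rceil \tag{2}
$$

and

$$
\int_x^{x+\beta d_i}\chi\ =\ \int_x^{x+f_i}\chi+f_0\lfloor\beta d_i\rfloor\ \le\ f_i+f_0\lfloor\beta d_i\rfloor. \tag{3}
$$

So the integral over this step is at most $c_i$.

Starting from $0$, take one step of size $\beta z\ge0$, over which the integral is at most $\beta z$. Then take $y_i$ steps of size $\beta d_i$ for each $i\in\mathcal I$. The walk ends at $p:=\beta z+\sum_{i\in\mathcal I}\beta d_iy_i\ge\beta d_0$. Adding over the steps gives

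$$
\beta z+\sum_{i\in\mathcal I}c_iy_i\ \ge\ \int_0^{p}\chi\ \ge\ \int_0^{\beta d_0}\chi\ =\ f_0+f_0\lfloor\beta d_0\rfloor\ =\ f_0\lceil\beta d_0\rceil .
$$

Dividing by $\beta$ yields (1). □

### 4.2. Pairs of inequalities

The Benders algorithm uses the theorem in the following form. The substitution in the proof is that of Bodur and Luedtke (2014), and we include it for completeness.

**COROLLARY 1 (Corollary 1 of Bodur and Luedtke 2014).** *Suppose that $(z,y)\in\mathbb R\times\mathbb Z_+^I$ satisfies $z\ge d_0^\ell-\sum_{i\in\mathcal I}d_i^\ell y_i$ for $\ell=1,2$, and let $\beta>0$. For $i\in\mathcal I\cup\{0\}$, put $\Delta_i:=\beta(d_i^2-d_i^1)$ and $\bar f_i:=\Delta_i-\lfloor\Delta_i\rfloor$. If $\bar f_0>0$, then*

$$
z\ \ge\ d_0^1+\frac{\bar f_0\lceil\Delta_0\rceil}{\beta}-\sum_{i\in\mathcal I}\Big(\frac{\min\{\bar f_0\lceil\Delta_i\rceil,\ \bar f_i+\bar f_0\lfloor\Delta_i\rfloor\}}{\beta}+d_i^1\Big)y_i. \tag{4}
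$$

*Proof.* The slack $z':=z-d_0^1+\sum_{i\in\mathcal I}d_i^1y_i$ of the first inequality is nonnegative. The second inequality reads $z'\ge(d_0^2-d_0^1)-\sum_{i\in\mathcal I}(d_i^2-d_i^1)y_i$. Theorem 1 applied to $(z',y)$ is (4). □

### 4.3. Comparison with earlier proofs

Nothing in this subsection is needed for the proofs above. We record the two standard arguments in compact form to show which steps have been removed.

**The disjunctive proof.** Partition $\mathcal I$ into $\mathcal I_1:=\{i:f_i\le f_0\}$ and its complement $\mathcal I_2$, and define

$$
\eta:=\sum_{i\in\mathcal I_1}\lfloor\beta d_i\rfloor y_i+\sum_{i\in\mathcal I_2}\lceil\beta d_i\rceil y_i,\qquad
u:=\beta z+\sum_{i\in\mathcal I_1}f_iy_i .
$$

Then $\eta\in\mathbb Z$, $u\ge0$, and $u+\eta\ge\beta d_0$. One next shows that $u\ge f_0(\lceil\beta d_0\rceil-\eta)$. If $\eta\ge\lceil\beta d_0\rceil$, this follows from $u\ge0$. Otherwise,

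$$
u\ \ge\ f_0+(\lfloor\beta d_0\rfloor-\eta)\ \ge\ f_0(\lceil\beta d_0\rceil-\eta).
$$

Finally, one substitutes for $u$ and $\eta$ and checks, in each class, that the coefficient of $y_i$ is $c_i$.

This argument is also short, but it requires a partition, two auxiliary variables, a disjunction, and a final identification of coefficients. The covering proof has none of these. Both (2) and (3) hold for every step, so we never have to decide which is smaller. Nor do we aggregate the $y_i$ into a variable to be rounded: they serve only to count steps.

**The subadditive proof.** Here one starts from the function

$$
F(a):=\min\{f_0\lceil a\rceil,\ a-\lfloor a\rfloor+f_0\lfloor a\rfloor\}
$$

and proves that $F$ is nondecreasing, that $F(a)\le a$ for $a\ge0$, and that $F(a+b)\le F(a)+F(b)$. The theorem then follows by summation. Most of the work lies in the last property, because $F(a+b)$ depends on whether the fractional parts produce a carry and on how they compare with $f_0$.

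The connection with our proof is the identity

$$
\int_0^a\chi\ =\ \min\{f_0,\ a-\lfloor a\rfloor\}+f_0\lfloor a\rfloor\ =\ F(a).
$$

Bounds (2) and (3), which hold for any real step size $a$, therefore say that $F(x+a)-F(x)\le F(a)$. Working with $\chi$ reduces the whole verification of subadditivity to those two lines, because they do not depend on where the step starts.

## 5. Numerical illustration

Take $\beta=1$ and the constraint

$$
z\ \ge\ 2.4-1.7y_1-0.3y_2+0.8y_3 .
$$

Then $f_0=0.4$ and $(c_1,c_2,c_3)=(0.8,\,0.3,\,-0.2)$. The coefficient $c_1$ comes from (2), while $c_2$ and $c_3$ come from (3). The resulting cut is

$$
z+0.8y_1+0.3y_2-0.2y_3\ \ge\ 1.2. \tag{5}
$$

Table 1 follows the walk for the feasible point $z=0.1$, $y=(2,1,1)$.

**Table 1. The integral over each step and its bound.**

| Variable | From | To | Integral of $\chi$ | Bound |
|---|---|---|---|---|
| $z$ | 0 | 0.1 | 0.1 | 0.1 |
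| $y_1$ | 0.1 | 1.8 | 0.7 | 0.8 |
| $y_1$ | 1.8 | 3.5 | 0.8 | 0.8 |
| $y_2$ | 3.5 | 3.8 | 0 | 0.3 |
| $y_3$ | 3.8 | 3.0 | −0.4 | −0.2 |
| Total | 0 | 3.0 | 1.2 | 1.8 |

The bounds add up to the left-hand side of (5). The integrals add up to at least $1.2$ because the walk ends beyond $2.4$. The backward step needs no separate treatment.

In contrast, the point $z=0$, $y=(24/17,0,0)$ satisfies the original constraint but does not describe a walk with a whole number of steps. At this point the left-hand side of (5) is about $1.13$, so the cut removes it.

## 6. Concluding remarks

We have proved Theorem 1 and Corollary 1 of Bodur and Luedtke (2014) under their original hypotheses by measuring one periodic set along a walk. Each hypothesis has a visible role. Nonnegativity and integrality of $y$ allow it to count steps, nonnegativity of $z$ bounds the first step, and the constraint locates the end of the walk. The two expressions in the MIR coefficient come from $\chi\ge0$ and $\chi\le1$, respectively.
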